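# Esseen's rate for the maximum of many $L^2$ statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous tests for $K$ functional means can be based on the largest of the $K$ $L^2$ norms of the sample means. We determine the optimal power of the sample size $n$ in the Gaussian approximation of this statistic. Suppose that each channel has $M$ coordinates and bounded covariance eigenvalues, at least $m$ of which are bounded away from zero. Suppose also that every linear combination of all coordinates is sub-exponential relative to its standard deviation. For thresholds bounded away from zero, we show that the error is at most $C(M+\log K)^{56}n^{-m/(m+1)+\varepsilon}$ for every $\varepsilon>0$. The covariance across channels is arbitrary and may be singular, and the data may be discrete. The exponent $m/(m+1)$, which Esseen obtained for a single ball, is optimal for every $m$, already when $K$ is polynomial in $n$. For infinite-dimensional curves whose eigenvalues decay faster than any power, and are each bounded below uniformly over channels, the error is at most $C\log^{56}(2K)\,n^{-1+\varepsilon}$. The proof rests on bounds for derivatives of every order of the Gaussian measure of a polyhedron, which need no condition on the angles between its facets.

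## 1 Introduction

Many studies record a large number of curves on each subject, for example one for every brain region. A basic task is to find the channels whose mean curve differs between two conditions, while controlling the family-wise error rate. Decker, Kong and Volgushev (2025) proposed to take an $L^2$ norm within each channel and a maximum across channels. The central step of their analysis is a Gaussian approximation. For $K$ channels with $M$ coordinates each, its error is of order $(M^{10}\log^{10}(Kn)/n)^{1/6}$. Bücher and Decker (2026) treat a related change-point problem.

Two lines of work suggest different values for the true rate.

The first concerns maxima of many scalar means, starting with Chernozhukov, Chetverikov and Kato (2013). Lopes and Masini (2026) and Chernozhukov, Chetverikov, Kato and Koike (2026) recently reached the rate $n^{-1/2}$, up to logarithms, for arbitrary covariance matrices. For scalar channels this power cannot be improved.

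The second concerns a single Euclidean norm. Esseen (1945) proved the rate $n^{-m/(m+1)}$ for centered balls in $\mathbb R^m$, even for lattice data. Matthes (1975) extended this to smooth, positively curved convex bodies. Bentkus and Götze (1997) obtained the rate $1/n$ for ellipsoids when $m\ge9$, and Götze and Zaitsev (2014) did so when $m\ge5$. These results use one quadratic form or one smooth boundary. The acceptance region of a max-$L^2$ test is instead an intersection of possibly exponentially many cylinders, which meet at arbitrary angles.

We show that curvature still improves the rate in this setting, and we find by how much. The main assumptions are that every channel has $m$ non-degenerate directions and that the data are jointly sub-exponential.

- For channels of dimension $M$, the error is at most $n^{-m/(m+1)+\varepsilon}$ times a fixed power of $M+\log K$ (Theorem 1). This is faster than $n^{-1/2}$ as soon as $m\ge2$.
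- For curves with eigenvalues $O(j^{-2\alpha})$, the exponent decreases by at most $28/(\alpha+25)$ (Theorem 2).
- The exponent $m/(m+1)$ is optimal (Theorem 3). Thus the $1/n$ rate for one ellipsoid fails for polynomially many ellipsoids of the same rank.

To our knowledge, these are the first bounds for this statistic that beat $n^{-1/2}$ with polylogarithmic dependence on $K$, unrestricted cross-covariance and no Cramér-type condition.

There are three restrictions. Our moment assumption is joint, whereas Decker, Kong and Volgushev make only marginal assumptions; Section 4 shows that marginal assumptions cannot give a rate faster than $n^{-1/2}$. The power 56 is not optimized, so Theorem 2 beats $n^{-1/2}$ only for very smooth curves. Finally, we analyze the Gaussian approximation, and not the further error from estimating the covariance by a bootstrap.

Section 2 describes the testing problem. Section 3 states the upper bounds and outlines their proof, and Section 4 gives lower bounds. Full proofs are in the supplementary material.

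## 2 Motivation and methodology

### 2.1 Motivation

A standardized scalar mean of lattice data has atoms of size $n^{-1/2}$, because a flat boundary can contain a whole layer of the lattice. A curved boundary cannot. However, a maximum of many $L^2$ norms has many ridges, and its curved pieces can be placed so as to pass through many lattice points. The rate is decided by the balance between these two effects.

### 2.2 The test and its Gaussian calibration

For subject $i\le n$ and channel $k\le K$, let $\mu^k+X_i^k$ be the difference of the paired recordings. It takes values in a separable Hilbert space $H_k$. This may be $L^2[0,1]$, or $\mathbb R^T$ with the normalized Euclidean norm when curves are observed on a grid. The vectors $X_i=(X_i^1,\dots,X_i^K)$ are i.i.d. copies of a centered, square-integrable vector $X$. Let $(G^1,\dots,G^K)$ be centered Gaussian with the covariance of $X$, and put
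$$
T_n=\max_{k\le K}\Big\|\frac1{\sqrt n}\sum_{i=1}^nX_i^k\Big\|,\qquad T^G=\max_{k\le K}\|G^k\|.
$$
Under the global null, $T_n^2$ is the statistic of Decker, Kong and Volgushev.

Let $c_\gamma$ be the $(1-\gamma)$ quantile of $T^G$. The test with Gaussian calibration rejects $\mu^k=0$ when $\sqrt n\|\mu^k+\bar X^k\|>c_\gamma$. Its family-wise error rate is at most $\mathrm P(T_n>c_\gamma)$, with equality under the global null.

## 3 Theoretical guarantees

*Notation.* We write $\|\cdot\|_{\psi_1}$ for the sub-exponential norm and $|\cdot|$ for the Euclidean norm. The covariance eigenvalues of $X^k$ are $\lambda_{k,1}\ge\lambda_{k,2}\ge\cdots$.

**Assumption 1.**

- **(A1)** There is $b<\infty$ such that every variable $Y=\sum_k\langle u_k,X^k\rangle$, with $u_k\in H_k$, satisfies $\|Y\|_{\psi_1}\le b\,(\mathrm EY^2)^{1/2}$.
- **(A2)** There are an integer $m\ge1$ and $\sigma\in(0,1]$ such that $\lambda_{k,1}\le1$ and $\lambda_{k,m}\ge\sigma^2$ for all $k$.
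- **(A3)** There are $\alpha>1/2$ and $C_\lambda<\infty$ such that $\lambda_{k,j}\le C_\lambda j^{-2\alpha}$ for all $k,j$.

Condition (A1) is preserved by linear maps, so it places no restriction on the covariance. It holds for every linear image of independent standardized variables with uniformly bounded $\psi_1$ norms, whether discrete or continuous. This includes the simulation designs of Decker, Kong and Volgushev. Conditions (A2) and (A3) are marginal, and (A3) is used only in Theorem 2.

Define
$$
\varrho_n=\sup_{t\ge\sigma}\big|\mathrm P(T_n\le t)-\mathrm P(T^G\le t)\big|.
$$
Since $\sigma$ may be decreased, any fixed positive lower limit for $t$ is covered.

**Theorem 1 (Gaussian approximation at Esseen's rate).** *Suppose that (A1) and (A2) hold and that $\dim H_k\le M$ for all $k$. For every $\varepsilon>0$ there is a constant $C$, depending only on $b,\sigma,m,\varepsilon$, such that*
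$$
\varrho_n\le C\,(M+\log K)^{56}\;n^{-\frac m{m+1}+\varepsilon}.
$$

If $\gamma\le0.3$, then $c_\gamma\ge\sigma$. The test of Section 2.2 therefore has family-wise error rate at most $\gamma+\varrho_n$, and within $\varrho_n$ of $\gamma$ under the global null.

**Theorem 2 (Functional observations).** *Suppose that (A1)–(A3) hold. There is a constant $C$, depending only on the parameters in these conditions, such that*
$$
\varrho_n\le C\log^{56}(2K)\;n^{-\frac m{m+1}+\frac{28}{\alpha+25}}.
$$

Suppose that each eigenvalue is bounded below uniformly in $k$, as under the lower bound (A4) of Decker, Kong and Volgushev. Then $m$ may be taken arbitrarily large, and the rate beats $n^{-1/2}$ when $\alpha>31$. The exponent of $1/n$ tends to $1$ as $\alpha\to\infty$, whereas theirs tends to $1/6$. If the eigenvalues are each bounded below uniformly in $k$ and (A3) holds for every $\alpha$, the bound is $C\log^{56}(2K)\,n^{-1+\varepsilon}$ for every $\varepsilon>0$.

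When all channels are driven by finitely many factors, their number plays no role.

**Corollary 1.** *Let $\xi\in\mathbb R^D$ be centered with identity covariance and satisfy (A1). Let $X^k=B_k\xi$ for an arbitrary, possibly infinite, family of linear maps for which (A2) holds. With maxima replaced by suprema,*
$$
\varrho_n\le C(b,\sigma,m,\varepsilon)\,D^{112}\,n^{-\frac m{m+1}+\varepsilon}.
$$
*This applies, with $m=D$ and $\sigma^2=\kappa/2$, to every norm $\|\cdot\|\le|\cdot|$ on $\mathbb R^D$ for which $\|z\|^2-\kappa|z|^2$ is convex, where $\kappa>0$.*

Thus, for symmetric bodies and sub-exponential data, the exponent of Esseen and Matthes needs no smoothness of the boundary.

**Remark 1 (Related work on the tools).** Bounds for derivatives of Gaussian probabilities of rectangles go back to Bentkus (1990) and Anderson, Hall and Titterington (1998). They underlie the high-dimensional expansions of Koike (2024), which assume a Stein kernel and a non-degenerate covariance. Fang, Koike, Liu and Zhao (2023) bound three derivatives for general polyhedra, the third under angle conditions. Proposition 1 below bounds every derivative without such conditions, and does so relative to the measure of the polyhedron.

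Several ingredients are classical. Bounding a measure by an injection is in the spirit of Nazarov (2003). The identity between the divergence of a projection and the dimension of a face is used by Meyer and Woodroofe (2000). The expansion of convolution powers is due to Bergström (1951), and the separation of the near-maxima of a characteristic function to Esseen (1945). Klartag and Sodin (2012) showed that averaging over directions improves the Berry–Esseen bound.

We now outline the proof of Theorem 1. Write the statistic as $F(S)$, where $F$ is a seminorm and $S$ is the standardized sum. Let $G$ and $Z$ be standard Gaussian vectors and let $\rho$ be slightly larger than $n^{-1/2}$. We show that
$$
\mathrm P(F(S)\le t)\approx\sum_{j=1}^{m+1}(-1)^{j+1}\binom{m+1}j\mathrm P\big(F(S+\sqrt j\rho Z)\le t\big)\approx\mathrm P(F(G)\le t).
$$
The second approximation follows from Proposition 1 and the symmetry of $F$.

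For the first, we condition on all but $N$ observations. The remaining ones move $S$ by about $h=\sqrt{N/n}$, so only a layer of width $h$ around $\{F=t\}$ matters. By convexity, $F$ is linear at this scale up to an average error $h^2$, however many ridges it has. A linear form in $N$ observations is insensitive to smoothing unless its direction resonates with the law of the data. Curvature bounds the average effect of such directions by about $N^{-m/2}$. The total error is about $h(h+N^{-m/2})$, which is smallest for $N=n^{1/(m+1)}$.

## 4 Limits of the approximation

**Theorem 3 (Optimality of the exponent).** *Fix $m\ge1$ and let $\xi$ be uniform on $\{-1,1\}^m$. For all large $n$ there are $K\le C_mn^{m(m-1)/(2m+2)}$ matrices $B_k\in\mathbb R^{m\times m}$ such that $X^k=B_k\xi$ satisfies (A1) with a numerical $b$, satisfies (A2) with $\sigma=1/2$, and*
$$
\varrho_n\ge c_m\,n^{-m/(m+1)}.
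$$

The mechanism is that of Jarník (1926): a strictly convex surface can contain many more lattice points than a typical sphere. See also Andrews (1963) and Bárány and Larman (1998). We realize such a surface with centered ellipsoids of bounded eccentricity.

**Remark 2 (Marginal assumptions do not suffice).** Take $K=2$ and $X^{1},X^{2}=(\xi\pm\zeta e_1)/\sqrt2$. Here $\xi\sim N(0,I_m)$, and $\zeta$ is independent of $\xi$, equals $\pm1$ with probability $1/(8n)$ each, and is zero otherwise. Both channels are uniformly sub-Gaussian, with eigenvalues in $[1/2,1]$.

The function $p(u)=\mathrm P(\max_\pm|\xi\pm ue_1|\le\sqrt2)$ is Lipschitz and has a negative right derivative at $0$. With $W=\sum_i\zeta_i$ and $W'\sim N(0,1/4)$,
$$
\mathrm P(T_n\le1)-\mathrm P(T^G\le1)=\mathrm E\,p(|W|/\sqrt n)-\mathrm E\,p(|W'|/\sqrt n).
$$
Since $\mathrm EW^2=1/4$ and $\mathrm E|W|\le1/4<0.39<\mathrm E|W'|$, this difference is of exact order $n^{-1/2}$, for every $m$.

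# Supplementary Material

## S.1 Additional notation used in the proofs

The letters $G,Z,Z'$ denote independent standard Gaussian vectors in $\mathbb R^D$, independent of the data, and $\Phi$ is their law. We write $\phi$ for the univariate normal density, $\Pi_E$ for the orthogonal projection onto $E$, and $\partial_v$ for the derivative in direction $v$. Positive constants $c,C$ depend only on the parameters allowed in the statement being proved. They never depend on $n,K,M$ or $D$.

In the setting of Theorem 1, whitening $X$ on the range of its covariance gives $X^k=B_k\xi$. Here $\xi\in\mathbb R^D$ is centered, has identity covariance, and satisfies $\|\langle u,\xi\rangle\|_{\psi_1}\le b|u|$. Each $B_k:\mathbb R^D\to\mathbb R^M$ has norm at most $1$ and at least $m$ singular values that are $\ge\sigma$. Put
$$
S_l=n^{-1/2}\sum_{i\le l}\xi_i,\qquad F_0(z)=\max_k|B_kz|,\qquad v(z)=B_k^\top B_kz,
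$$
where $k$ in the last formula is the first maximizing index. Then $T_n=F_0(S_n)$, and $T^G$ has the law of $F_0(G)$. The vector $v(z)$ is a subgradient of $F_0^2/2$ at $z$. By Bernstein's inequality, $\|\langle u,S_l\rangle\|_{\psi_1}\le C|u|\sqrt{l/n}$.

Let $\chi$ be the characteristic function of $\xi$ and set $d(u)=(1-|\chi(u)|^2)^{1/2}$. If $\xi'$ is an independent copy of $\xi$, then $2d(u)^2=\mathrm E|1-e^{i\langle u,\xi-\xi'\rangle}|^2$. Hence $d$ is even and subadditive. Taylor's formula and the bound on fourth moments give a constant $c_0\in(0,1)$ with
$$
d(u)\le|u|,\qquad d(u)\ge|u|/2\ \text{ if }|u|\le c_0,\qquad|\chi(u)|^N\le e^{-Nd(u)^2/2}.\tag{1}
$$
For a unit vector $\theta$, define
$$
I_N(\theta)=\int_{c_0}^n|\chi(\omega\theta)|^N\frac{d\omega}\omega.
$$

**Definition 1.** A function $\psi$ is *$L$-simple* if $\psi=\sum_ic_i1_{Q_i}$ almost everywhere, where $c_i\in[0,1]$ and the $Q_i$ are convex polyhedra with nonempty, disjoint interiors. There must be at most $e^L$ polyhedra, with at most $e^L$ facets in total.

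## S.2 Proofs

The lemmas used in this section are stated and proved in Section S.3.

### S.2.1 Proof of Theorem 1

Set
$$
L=200(\log(2K)+M\log n),\qquad R=n^\varepsilon L^7.\tag{2}
$$
Since $\varepsilon$ is arbitrary, it suffices to prove $\varrho_n\le CR^8n^{-m/(m+1)}$. We may assume that $n$ is large and that $R^8\le n^{m/(m+1)}$. In particular, $L\le n^{1/56}$. Put
$$
N=\lceil R^6n^{1/(m+1)}\rceil,\qquad h=\sqrt{N/n},\qquad\rho=R^3/\sqrt n.
$$
Then $\rho^2\le h^2\le2R^6n^{-m/(m+1)}\le2R^{-2}$. Our goal is to show $\varrho_n\le CR^2h^2$.

**Step 1: reduction to a polyhedral seminorm.**

Take a symmetric $n^{-16}$-net of the unit sphere of $\mathbb R^M$ with at most $2(3n^{16})^M$ points. Let $\mathcal A$ be the set of nonzero vectors $B_k^\top u$ with $u$ in the net, and let $F(z)=\max_{a\in\mathcal A}\langle a,z\rangle$. Then
$$
(1-n^{-16})F_0\le F\le F_0,\qquad(n|\mathcal A|)^{10}\le e^L,\qquad\mathrm EF_0(G)\le C\sqrt L.
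$$
Lemma 1 with $w\equiv1$ gives
$$
\mathrm P(|F_0(G)-t|\le s)\le CL^4(s/t+n^{-16}),\qquad0<s\le t/4.\tag{3}
$$
This bound does not use the restriction on $R$. The same lemma shows that it suffices to compare $\mathrm P(F(S_n)\le t)$ with $\mathrm P(F(G)\le t)$ for $t\ge\sigma/2$. Fix such a $t$.

For almost every $y$, we have $F(y)>0$, and the maximum defining $F(y)$ is attained at a unique $a(y)\in\mathcal A$. Write $\theta(y)=a(y)/|a(y)|$. The linearization error of Lemma 4 is
$$
e_s(y)=\max_{a'\in\mathcal A}\big\{\langle a'-a(y),y\rangle+s|a'-a(y)|\big\}.
$$
It satisfies $e_{cs}(cy)=c\,e_s(y)$ for $c>0$.

**Step 2: linearization in the last $N$ observations.**

For $0\le j\le m+1$ put
$$
\beta_j=(-1)^j\binom{m+1}j,\qquad W_j=S_n+\sqrt j\rho Z,\qquad Y=S_{n-N}+\rho Z'.
$$
We have $\|\langle u,W_j-Y\rangle\|_{\psi_1}\le Ch|u|$ and $\|\langle u,Y\rangle\|_{\psi_1}\le C|u|$. Let $r=C_1Lh$ with $C_1$ large. By a union bound, with probability at least $1-1/n$,
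$$
|\langle a-a',W_j-Y\rangle|\le r|a-a'|\quad\text{and}\quad\langle a,Y\rangle\le C_1L|a|\qquad\text{for all }a,a'\in\mathcal A\text{ and all }j.\tag{4}
$$
For large $n$ we have $r\le t/2$. Define
$$
\bar e(y)=e_{2r/t}\big(y/F(y)\big),\qquad\mathcal E=\big\{|F(Y)-t|\le r,\ |a(Y)|\ge t/(2C_1L)\big\}.
$$

Suppose that (4) holds. Taking $a'=-a$ shows that $|F(W_j)-F(Y)|\le r$. Moreover, the first condition in $\mathcal E$ implies the second. So, off $\mathcal E$, the indicators $1\{F(W_j)\le t\}$ all agree, and $\sum_j\beta_j1\{F(W_j)\le t\}=0$. On $\mathcal E$,
$$
0\le F(W_j)-\langle a(Y),W_j\rangle\le e_r(Y)\le2t\,\bar e(Y).
$$
Hence $1\{F(W_j)\le t\}$ differs from $1\{\langle a(Y),W_j\rangle\le t\}$ only if $\langle a(Y),W_j\rangle\in(t-2t\bar e(Y),t]$.

Now condition on $(S_{n-N},Z')$, which determines $Y$ and $\mathcal E$. The variable
$$
\frac{\langle a(Y),W_j-S_{n-N}\rangle}{h|a(Y)|}
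$$
has the distribution $\Psi_j$ of Lemma 3, with $\theta=\theta(Y)$. On $\mathcal E$, the exceptional interval has length at most $4C_1L\bar e(Y)/h$ on this scale. Lemma 3 therefore gives
$$
\Big|\sum_{j=0}^{m+1}\beta_j\mathrm P(F(W_j)\le t)\Big|\le\frac Cn+C\,\mathrm E\big[w_0(Y)1\{|F(Y)-t|\le r\}\big],\tag{5}
$$
where
$$
w_0(y)=\min\big\{1,\ I_N(\theta(y))+L\bar e(y)/h\big\}.
$$

**Step 3: passing to Gaussian vectors.**

Let $w=\lceil nw_0\rceil/n$. This function is even and invariant under dilations. On the cone where $a(y)=a$, the function $\bar e$ is a maximum of at most $|\mathcal A|$ linear forms, divided by $\langle a,y\rangle$. Split this cone according to the maximizing form, and then according to the value of $w$. This produces at most $|\mathcal A|^2(n+1)$ polyhedral cones in total, each with at most $2|\mathcal A|+2$ facets.

It follows that $w$, $w1\{|F-t|\le r\}$ and $1\{F\le t\}$ are even and $L$-simple. Apply Lemma 2 to the terms with $j\ge1$ on the left of (5), noting that $\sum_{j\ge1}\beta_j=-1$. Apply it also to the right side, with $w$ in place of $w_0$, and then use Lemma 1. We obtain
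$$
|\mathrm P(F(S_n)\le t)-\mathrm P(F(G)\le t)|\le CR^2h^2+CL^5h\big(\mathrm Ew_0(G)+2/n\big).\tag{6}
$$
Since $L^9\le R^2$, it remains to show that $\mathrm Ew_0(G)\le CL^4h$.

**Step 4: bounding the linearization error.**

Outside an event of probability $1/n$ we have $F(G)\le C_2\sqrt L$. We can write $\bar e(y)=(2r/t)\,e_s(y)/s$ with $s=2rF(y)/t$. By Lemma 4, this expression increases if $s$ is replaced by $s_0=2C_2r\sqrt L/t$, and
$$
\mathrm E\big[\bar e(G)1\{F(G)\le C_2\sqrt L\}\big]\le(2r/t)\cdot4s_0\,\mathrm EF(G)\le CL^3h^2.
$$
The term $L\bar e/h$ therefore contributes at most $CL^4h$ to $\mathrm Ew_0(G)$.

**Step 5: bounding the resonances.**

We first compare $a(y)$ with the subgradient $a_0(y)=v(y)/F_0(y)$ of $F_0$. Let $e_s^0$ be the linearization error of $F_0$. For a unit vector $u$,
$$
F(y)+s\langle a(y),u\rangle\le F_0(y+su)\le F_0(y)+s\langle a_0(y),u\rangle+e_s^0(y).
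$$
Hence $s|a(y)-a_0(y)|\le n^{-16}F_0(y)+e_s^0(y)$. With $s=n^{-8}$, Lemma 4 gives $\mathrm E|a(G)-a_0(G)|\le Cn^{-8}\sqrt L$.

Consequently, outside an event of probability $C/n$,
$$
\sigma/n\le F_0(G)\le C\sqrt L,\qquad F(G)\le C\sqrt L\,|a(G)|,\qquad|a(G)-a_0(G)|\le n^{-6}.
$$
When these bounds hold, substitute $\omega=\omega'F_0(G)|a(G)|$ in $I_N(\theta(G))$. The new variable $\omega'$ lies in $[cL^{-1/2},n^4]$.

Put $\delta=2\sqrt{\log n/N}$. Then $|\omega'F_0(G)a(G)-\omega'v(G)|\le\delta$. By (1), we have $|\chi(\omega\theta(G))|^N\le n^{-2}$ unless $d(\omega'v(G))\le2\delta$. Fubini's theorem and Lemma 5 now give
$$
\mathrm E\min\{1,I_N(\theta(G))\}\le C\log n\,\big((L\delta)^m+1/n\big).
$$
For large $n$, $L\delta\le n^{-1/(2m+2)}$, and so $(L\delta)^m\le h$. The last display is thus at most $CLh$. Together with Step 4 and (6), this proves the theorem. $\square$

### S.2.2 Proofs of Theorem 2 and Corollary 1

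**Proof of Theorem 2.** The claim is trivial for $\alpha\le3$, so let $\alpha>3$. Put $M=\max\{m,\lceil n^{1/(2\alpha+51)}\rceil\}$. Project each channel onto its first $M$ eigenvectors. This preserves (A1) and (A2). Call the resulting statistics $T_{n,M}$ and $T_M^G$.

By (A1) and Minkowski's inequality, the squared norm of the discarded part of each normalized channel sum has $L^q$ norm at most $Cq^2M^{1-2\alpha}$. Take $q=\log(2Kn)$ and use Markov's inequality with a union bound. With probability at least $1-1/n$,
$$
0\le T_n^2-T_{n,M}^2\le\tau:=CM^{1-2\alpha}\log^2(2Kn).
$$
The same holds for the Gaussian statistics.

Suppose that $\tau\le\sigma^2/4$. On the above event, $T_{n,M}\le t-\tau/t$ implies $T_n\le t$, which in turn implies $T_{n,M}\le t$. Theorem 1, applied with $\sigma/2$, and (3) give
$$
\varrho_n\le C(M+\log K)^{56}n^{-\frac m{m+1}+\varepsilon}+CM^{5-2\alpha}\log^6(2Kn).
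$$
This inequality is trivial if $\tau>\sigma^2/4$. Finally, $M^{5-2\alpha}\le n^{-1+56/(2\alpha+51)}$ and $56/(2\alpha+51)<28/(\alpha+25)$. Choosing $\varepsilon$ small completes the proof. $\square$

**Proof of Corollary 1.** We may assume $D\le n$, and replace each $B_k$ by the $D\times D$ matrix $(B_k^*B_k)^{1/2}$. The family has an $n^{-4}$-net in operator norm, of cardinality $K$ with $\log K\le CD^2\log n$. Passing to this net changes the supremum at $z$ by at most $n^{-4}|z|$. Each of $|S_n|$ and $|G|$ exceeds $n$ with probability at most $1/n$. The bound now follows from Theorem 1 and (3).

For the last assertion, let $\|x\|=1$ and let $a$ be a supporting functional at $x$. Strong convexity of $\|\cdot\|^2$ at the point $\langle a,z\rangle x$ gives
$$
\|z\|^2\ge q_x(z):=\langle a,z\rangle^2+\kappa|z-\langle a,z\rangle x|^2,
$$
with equality at $z=x$. Hence $\|z\|^2=\sup_xq_x(z)$. Since $\kappa|x|^2\le1$, we have $\kappa|z|^2/2\le q_x(z)\le|z|^2$. $\square$

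### S.2.3 Proof of Theorem 3

Let $\Gamma$ consist of the points of $n^{-1/2}(n\mathbf 1+2\mathbb Z^m)$ with nonnegative coordinates and norm at most $2$. By Stirling's formula, $\mathrm P(S_n=x)\ge cn^{-m/2}$ for $x\in\Gamma$. For $m=1$, this proves the claim with $K=1$ and $B_1=1$. Let $m\ge2$.

**Step 1: separated lattice points in a thin shell.**

Put $\eta=c_1n^{-m/(m+1)}$. The constants $c,C$ in this step do not depend on $c_1$. For $s$ uniform on $[1,2]$, let $\Gamma_s=\{x\in\Gamma:s-\eta\le|x|\le s\}$. Then $\mathrm E|\Gamma_s|\ge c\eta n^{m/2}$.

Call distinct points $x,x+u\in\Gamma_s$ close if $|u|\le7\sqrt\eta$. Such a pair satisfies $|2\langle x,u\rangle+|u|^2|\le4\eta$. Fix $u$ and all coordinates of $x$, except the one in which $u$ is largest in absolute value. The remaining coordinate has at most $1+C\sqrt n\,\eta/|u|$ possible values. Since $n\eta\to\infty$, the term $1$ can be absorbed. So there are at most $Cn^{m/2}\eta/|u|$ choices of $x$.

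Each $x$ belongs to $\Gamma_s$ with probability at most $\eta$. The sum of $1/|u|$ over nonzero $u\in2n^{-1/2}\mathbb Z^m$ with $|u|\le7\sqrt\eta$ is at most $Cn^{m/2}\eta^{(m-1)/2}$. The expected number of close pairs is therefore at most
$$
C\eta n^{m/2}\cdot n^{m/2}\eta^{(m+1)/2}=Cc_1^{(m+1)/2}\,\eta n^{m/2}.
$$
Choose $c_1$ small and delete one point from each close pair. For some $s$, we obtain a set $\Gamma'\subset\Gamma_s$ with no close pair and with $K=\lceil c\eta n^{m/2}\rceil$ points.

**Step 2: one ellipsoid for each point.**

For $x\in\Gamma'$, define
$$
q_x(z)=\frac{|z|^2}2+\Big(\frac{s^2}{|x|^2}-\frac12\Big)\frac{\langle z,x\rangle^2}{|x|^2}.
$$
Its eigenvalues lie in $[1/2,1+3\eta]$, and $q_x(x)=s^2$.

Let $y\in\Gamma'\setminus\{x\}$ make an angle $\vartheta\le\pi/2$ with $x$. Then $49\eta<|x-y|^2\le\eta^2+8\sin^2\vartheta$, so $\sin^2\vartheta\ge6\eta$. It follows that
$$
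q_x(y)\le s^2\big(1+3\eta-\tfrac12\sin^2\vartheta\big)\le s^2.
$$
Choose $B_x$ with $|B_xz|^2=q_x(z)/2$. Then (A2) holds with $\sigma=1/2$, and $T_n=s/\sqrt2$ whenever $S_n\in\Gamma'$. Thus $T_n$ has an atom of mass at least $c\eta$ at a point above $\sigma$. Since $T^G$ has no atoms, $\varrho_n\ge c\eta/2$. $\square$

## S.3 Technical results

### S.3.1 Gaussian measures of polyhedra

Let $\mathcal V\subset\mathbb R^D$ be finite. A *$\mathcal V$-polyhedron* is a finite intersection of closed half-spaces with outer normals in $\mathcal V$. Define
$$
\|v\|_{\mathcal V}=\max_E\frac{|\Pi_Ev|}{\dim E},
$$
where $E$ ranges over the nonzero subspaces spanned by subsets of $\mathcal V$. An empty maximum is zero.

**Proposition 1.** *Let $L\ge1$ and $|\mathcal V|\le e^L$. Let $Q$ be a $\mathcal V$-polyhedron with $\Phi(Q)>0$. Put $\Lambda=L+\log(1/\Phi(Q))$ and $g_Q(y)=\mathrm P(G+y\in Q)$. Then*
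$$
\frac d{ds}\Phi(sQ)\Big|_{s=1}\le C\Lambda^4\Phi(Q),\tag{7}
$$
$$
|\partial_{v_1}\cdots\partial_{v_j}g_Q(0)|\le C_j\Lambda^{6j}\Phi(Q)\prod_{l\le j}\|v_l\|_{\mathcal V}.\tag{8}
$$
*Here $C$ is numerical and $C_j$ depends only on $j$.*

**Lemma 1 (Weighted anti-concentration).** *Let $F$ be a seminorm and let $w$ be $L$-simple, with $L\ge1$. Suppose that the polyhedra of $w$ are cones with apex $0$, and that $F$ is linear on each. Then, for $0<r\le t/2$,*
$$
\mathrm E\big[w(G)1\{|F(G)-t|\le r\}\big]\le CL^4\frac rt\big(\mathrm Ew(G)+e^{-L}\big).
$$

### S.3.2 Proofs for Section S.3.1

We use the following elementary bound, valid for $0<x\le1\le L\le\Lambda$ and $\kappa\ge0$:
$$
x\Big(L+\log\frac1x\Big)^\kappa\le\begin{cases}(5\Lambda)^\kappa x,&x\ge e^{-4\Lambda},\\ C_\kappa e^{-2\Lambda},&x<e^{-4\Lambda}.\end{cases}\tag{9}
$$

**Proof of Proposition 1.**

**Step 1: the projection has few active constraints.**

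Let $\pi$ be the nearest-point map onto $Q$. It is Lipschitz and piecewise affine. For almost every $x$, the derivative of $x-\pi(x)$ is $\Pi_{E(x)}$, where $E(x)$ is spanned by the normals of the constraints active at $\pi(x)$. Moreover, $x-\pi(x)\in E(x)$.

At most $e^{kL}$ subspaces of dimension $k$ are spanned by subsets of $\mathcal V$. For each of them, $\mathrm E\exp(|\Pi_EG|^2/4)=2^{k/2}$. Jensen's inequality gives
$$
\mathrm E\max_E\big(|\Pi_EG|^2-8L\dim E\big)\le4\log\sum_{k\ge0}(\sqrt2e^{-L})^k\le5.\tag{10}
$$
For $Y=y+\theta G$ with $\theta\in[1,2]$, put $\bar k=\mathrm E\dim E(Y)$ and $m_p=\mathrm E\operatorname{dist}(Y,Q)^p$. Gaussian integration by parts, Cauchy–Schwarz and (10) give
$$
\theta\bar k=\mathrm E\langle G,Y-\pi(Y)\rangle\le\big((8L\bar k+5)\,m_2\big)^{1/2}.
$$
Hence
$$
\bar k\le CL(m_2+1).\tag{11}
$$
Talagrand's (1996) transport inequality gives $\mathrm E\operatorname{dist}(G,Q)^2\le2\log(1/\Phi(Q))$. We draw two consequences.

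First take $y=0$. Then $dm_2/d\theta=2\theta\bar k$. By (11) and Gronwall's inequality,
$$
\mathrm E\operatorname{dist}\big((1+1/L)G,Q\big)^2\le C\Lambda.\tag{12}
$$

Next take $\theta=1$ and $y=\tau v$, where $\|v\|_{\mathcal V}\le1$. The Gaussian Poincaré inequality gives $m_2\le m_1^2+1$, so
$$
|dm_1/d\tau|\le\mathrm E|\Pi_{E(Y)}v|\le\bar k\le CL(m_1^2+2).
$$
At $\tau=0$ we have $m_1\le\sqrt{2\Lambda}$. Therefore $m_1\le2\sqrt\Lambda$ for $|\tau|\le\tau_0:=c\Lambda^{-2}$.

By Jensen's inequality, there are $x_\pm$ with $|x_\pm|\le2\sqrt\Lambda$ and $x_\pm\pm\tau_0v\in Q$. Put $x_0=(x_++x_-)/2$ and $v'=(x_--x_+)/(2\tau_0)$, and let $v''=v-v'$. Then
$$
|x_0|\le2\sqrt\Lambda,\qquad|v'|\le C\Lambda^{5/2},\qquad x_0\pm\tau_0v''\in Q.\tag{13}
$$

**Step 2: proof of (7).**

Move every facet of $Q$ inward by $e^{-\Lambda}$, and call the result $Q^-$. Then
$$
\Phi(Q^-)\ge\Phi(Q)-e^{L-\Lambda}/\sqrt{2\pi}\ge\Phi(Q)/2.
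$$
Let $s=L/(L+1)$. In this step, $\pi$ and $E(x)$ refer to the polyhedron $sQ^-$. Apply (12) to $Q^-$, and then (11) and (10) to $sQ^-$. By Markov's inequality, there is a set $A$ with $\Phi(A)\ge1/2$ on which
$$
|x-\pi(x)|^2\le C\Lambda,\qquad\dim E(x)\le C\Lambda^2,\qquad|\Pi_{E(x)}x|^2\le C\Lambda^3.
$$
Consider the map
$$
\mathcal T(x)=\pi(x)+\delta\,(x-\pi(x)),\qquad\delta=c\Lambda^{-1/2}e^{-\Lambda}.
$$
It is injective, because $\pi(\mathcal T(x))=\pi(x)$. For small $c$, it maps $A$ into the $se^{-\Lambda}$-neighborhood of $sQ^-$, and so into $sQ$. On $A$, its Jacobian is $\delta^{\dim E(x)}\ge e^{-C\Lambda^3}$, and
$$
|\mathcal T(x)|^2-|x|^2\le2|\Pi_{E(x)}x|\,|x-\pi(x)|+|x-\pi(x)|^2\le C\Lambda^2.
$$
A change of variables gives $\Phi(sQ)\ge e^{-C\Lambda^3}$.

Gaussian measure is log-concave (Prékopa, 1973), so $u\mapsto\log\Phi(uQ)$ is concave on $(0,\infty)$. Its derivative at $1$ is therefore at most $-\log\Phi(sQ)/(1-s)\le C\Lambda^4$.

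**Step 3: proof of (8).**

We prove by induction on $j$, simultaneously for all $l\ge0$, all dimensions and all polyhedra, that
$$
|\partial_{u_1}\cdots\partial_{u_l}\partial_{v_1}\cdots\partial_{v_j}g_Q(0)|\le C_{l,j}\Lambda^{l/2+6j}\Phi(Q)\tag{14}
$$
whenever $|u_i|\le1$ and $\|v_i\|_{\mathcal V}\le1$.

For $j=0$, the derivative equals $\mathrm E[1_Q(G)P(G)]$. Here $P$ is a polynomial of degree $l$ in the variables $\langle u_i,G\rangle$, with coefficients bounded in terms of $l$. Hölder's inequality, with exponent $2\Lambda$ on $P$, gives (14).

Let $j\ge1$ and put $\kappa=l/2+6(j-1)$. Decompose $v_j=v'+v''$ as in (13). By the induction hypothesis with $l+1$, the contribution of $v'$ is at most $C\Lambda^{\kappa+3}\Phi(Q)$.

For $v''$, write the facets of $Q$ as $h_i\nu_i+Q_i$, where $\nu_i$ is the unit outer normal and $Q_i\subset\nu_i^\perp$. Let $\Pi_i$ be the projection onto $\nu_i^\perp$, and define $g_{Q_i}$ within that space. Put $p_i=\phi(h_i)g_{Q_i}(0)$. The divergence theorem gives
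$$
\partial_ug_Q(y)=-\sum_i\langle u,\nu_i\rangle\,\phi(h_i-\langle\nu_i,y\rangle)\,g_{Q_i}(\Pi_iy),\qquad\frac d{ds}\Phi(sQ)\Big|_{s=1}=\sum_ih_ip_i.\tag{15}
$$
Let $d_i=h_i-\langle x_0,\nu_i\rangle$. By (13), $\tau_0|\langle v'',\nu_i\rangle|\le d_i$. By (15), (7) and the case $j=0$,
$$
\sum_id_ip_i=\sum_ih_ip_i+\partial_{x_0}g_Q(0)\le C\Lambda^4\Phi(Q).\tag{16}
$$

Each $Q_i$ is a $\Pi_i\mathcal V$-polyhedron. If $E'$ is spanned by elements of $\Pi_i\mathcal V$, then $E'\oplus\mathbb R\nu_i$ is spanned by elements of $\mathcal V$. Hence
$$
\|\Pi_iv\|_{\Pi_i\mathcal V}\le2\|v\|_{\mathcal V},\qquad|\langle\nu_i,v\rangle|\le\|v\|_{\mathcal V}.
$$
Set $\Lambda_i=L+\log(1/p_i)$. This is at least $L+\log(1/g_{Q_i}(0))$, and at least $1+h_i^2/2$. Also, $|\phi^{(k)}(h)|\le C_k(1+|h|)^k\phi(h)$.

Differentiate the first identity in (15), with $u=v''$, in the remaining directions. By the Leibniz rule and the induction hypothesis, the contribution of $v''$ is at most
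$$
C\tau_0^{-1}\sum_id_ip_i\Lambda_i^\kappa.
$$
By (16), the facets with $p_i\ge e^{-4\Lambda}$ contribute at most $C\Lambda^{\kappa+4}\Phi(Q)$ to this sum. For the other facets, $d_i\le C\Lambda_i^{1/2}$. By (9), they contribute at most $Ce^{L-2\Lambda}\le C\Phi(Q)$. Since $\tau_0^{-1}\le C\Lambda^2$, this proves (14). $\square$

**Proof of Lemma 1.** For a cone $Q$ of $w$, let $Q_s=Q\cap\{F\le s\}$. Then $Q_s=sQ_1$, and this polyhedron has at most $e^{2L}$ facets. By (7) and (9),
$$
\frac d{ds}\Phi(Q_s)\le\frac Cs\big(L^4\Phi(Q)+e^{-2L}\big).
$$
Integrate over $[t-r,t+r]$, multiply by the value of $w$ on $Q$, and sum over the cones. $\square$

### S.3.3 Gaussian approximation after slight smoothing

**Lemma 2.** *Let $\xi$ be as in Section S.1, let $L\ge1$, and put $R=n^\varepsilon L^7$. Let $\psi$ be even and $L$-simple. If $n/2\le l\le n$ and $R^6/n\le\rho^2\le1$, then*
$$
|\mathrm E\psi(S_l+\rho Z)-\mathrm E\psi(G)|\le C(b,\varepsilon)\,R^2\,(1-l/n+\rho^2).
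$$

**Proof.** We may assume that $n$ is large. Let $\mathcal V$ be the set of all facet normals of $\psi$. Define the commuting convolution operators
$$
H_\tau f(y)=\mathrm Ef(y+\sqrt\tau Z),\qquad Uf(y)=\mathrm Ef(y+\xi/\sqrt n),\qquad\Delta=U-H_{1/n}.
$$
Translations and dilations preserve the class of $\mathcal V$-polyhedra. Summing (8) over the polyhedra of $\psi$ and using (9) gives
$$
\|\partial_{v_1}\cdots\partial_{v_j}H_\tau\psi\|_\infty\le C_j(L^6/\sqrt\tau)^j\prod_i\|v_i\|_{\mathcal V}.\tag{17}
$$
A $1/2$-net of the unit sphere in each subspace shows that
$$
\mathrm P(\|\xi\|_{\mathcal V}>x)\le2\sum_{k\ge1}\big(5e^{L-x/(2b)}\big)^k.
$$
Hence $\mathrm E\|\xi\|_{\mathcal V}^j\le C_jL^j$, and the same holds for $Z$.

Put $\lambda=L^7$. The first two moments of $\xi$ and $Z$ agree, so
$$
\Delta f(y)=\frac1{2n^{3/2}}\int_0^1(1-s)^2\,\mathrm E\Big[\partial_\xi^3f\big(y+\tfrac{s\xi}{\sqrt n}\big)-\partial_Z^3f\big(y+\tfrac{sZ}{\sqrt n}\big)\Big]ds.
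$$
Iterating this identity and applying (17) yields
$$
\|\Delta^iH_\tau\psi\|_\infty\le C_i\big(\lambda^3(n\tau)^{-3/2}\big)^i.\tag{18}
$$

Split $l$ into blocks $l_1,\dots,l_q$ as follows. Put $s_0=R^6$ and $s_k=s_{k-1}+l_k$. Take $l_k=\lfloor n^\varepsilon s_{k-1}\rfloor$, except that the last block may be shorter. Then $q\le1+1/\varepsilon$.

Let $J=\lceil1/\varepsilon\rceil+1$. Expand $(H_{1/n}+\Delta)^{l_k}$ and stop at the $J$th occurrence of $\Delta$. This gives Bergström's identity
$$
U^{l_k}=A_k+\binom{l_k}J\Delta^JV_k,\qquad A_k=\sum_{i<J}\binom{l_k}i\Delta^iH_{(l_k-i)/n},
$$
where $V_k$ is convolution with a probability measure. Consequently,
$$
U^l=A_1\cdots A_q+\sum_{k\le q}A_1\cdots A_{k-1}\binom{l_k}J\Delta^JV_kU^{l_{k+1}+\dots+l_q}.
$$

Apply this operator to $H_{\rho^2}\psi$. The $k$th remainder is a sum of boundedly many terms. Each contains $i$ factors $\Delta$ with $J\le i\le qJ$, has a coefficient at most $(n^\varepsilon s_{k-1})^i$, and contains a factor $H_\tau$ with $n\tau\ge s_{k-1}/2$. By (18), each term is at most
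$$
C\big(n^\varepsilon\lambda^3s_{k-1}^{-1/2}\big)^i\le Cn^{-2\varepsilon i}\le C/n.
$$

The main part is $A_1\cdots A_q=\sum_{i\le qJ}c_i\Delta^iH_{(l-i)/n}$, where $c_0=1$, $c_1=l$ and $0\le c_i\le n^i$. We evaluate it at $0$.

- The terms with $i\ge2$ contribute at most $C\lambda^6/n$, by (18).
- For $i=1$, the function $H_\tau\psi$ is even, so its third derivatives vanish at $0$. A fourth-order Taylor expansion and (17) bound this term by $C\lambda^4/n$.
- The term $i=0$ is $H_{l/n+\rho^2}\psi(0)$. Since $\partial_\tau H_\tau\psi=\frac12\mathrm E\,\partial_Z^2H_\tau\psi$, it differs from $H_1\psi(0)$ by at most $C\lambda^2(1-l/n+\rho^2)$.

As $\lambda^6/n\le\rho^2$, the lemma follows. $\square$

### S.3.4 Linear forms, linearization and curvature

**Lemma 3 (Removing the smoothing from a linear form).** *Let $R,N,\beta_j$ be as in Section S.2.1, and put $\tau=R^3/\sqrt N$. For a unit vector $\theta$ and $0\le j\le m+1$, let $\Psi_j$ be the distribution function of*
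$$
N^{-1/2}\sum_{i\le N}\langle\theta,\xi_i\rangle+\sqrt j\,\tau\langle\theta,Z\rangle.
$$
*Then $\|\sum_j\beta_j\Psi_j\|_\infty\le C(I_N(\theta)+1/n)$. Each $\Psi_j$ assigns mass at most $C(s+I_N(\theta)+1/n)$ to any interval of length $s$.*

**Lemma 4 (Average linearization error).** *Let $f$ be a seminorm with a measurable subgradient $a(y)$, and put*
$$
e_s(y)=\sup_{|u|\le s}\{f(y+u)-f(y)-\langle a(y),u\rangle\}.
$$
*Then $e_s(y)/s$ is nondecreasing in $s$, and $\mathrm Ee_s(G)\le4s^2\,\mathrm Ef(G)$.*

**Lemma 5 (Curvature makes resonances rare).** *In the setting of Section S.2.1, fix $c_1>0$. For $c_1L^{-1/2}\le\omega\le n^4$ and $0<\delta\le c_0/16$,*
$$
\mathrm P\big(d(\omega v(G))\le2\delta\big)\le C(L\delta)^m+1/n.
$$

**Proof of Lemma 3.** The characteristic function of $\Psi_j$ is $\chi(\omega\theta/\sqrt N)^Ne^{-j\tau^2\omega^2/2}$. By (1), the first factor has modulus at most $e^{-\omega^2/8}$ for $|\omega|\le c_0\sqrt N$. For $j\ge1$, Fourier inversion bounds the density of $\Psi_j$ by
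$$
C+C\tau^{-1}e^{-c_0^2R^6/2}\le C,
$$
because $R\ge n^\varepsilon$ and $\tau^{-1}\le\sqrt n$.

We use Esseen's smoothing inequality in the following form. Let $\Psi$ be a distribution function, and let $\tilde\Psi$ be a differentiable function of bounded variation with the same limits at $\pm\infty$. If $f,\tilde f$ are their Fourier–Stieltjes transforms, then
$$
\|\Psi-\tilde\Psi\|_\infty\le C\int_{-\Omega}^\Omega\frac{|f(\omega)-\tilde f(\omega)|}{|\omega|}\,d\omega+\frac{C\|\tilde\Psi'\|_\infty}\Omega.
$$
Take $\Psi=\Psi_0$, $\tilde\Psi=-\sum_{j\ge1}\beta_j\Psi_j$ and $\Omega=n\sqrt N$. Then
$$
f(\omega)-\tilde f(\omega)=\chi(\omega\theta/\sqrt N)^N\big(1-e^{-\tau^2\omega^2/2}\big)^{m+1}.
$$
The range $|\omega|\le c_0\sqrt N$ contributes at most $C\tau^{2(m+1)}\le C/n$. The remaining range contributes at most $CI_N(\theta)$. This proves the first claim. The second follows because $\tilde\Psi$ and the $\Psi_j$ with $j\ge1$ are $C$-Lipschitz. $\square$

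**Proof of Lemma 4.** The function $q(u)=f(y+u)-f(y)-\langle a(y),u\rangle$ is convex and nonnegative, and $q(0)=0$. This gives the monotonicity. For a unit vector $u$, conditional Jensen gives
$$
\mathrm Eq(sZ)\ge\mathrm Eq(s\langle Z,u\rangle u)\ge\mathrm P(\langle Z,u\rangle\ge1)\,q(su)\ge q(su)/7.
$$
Hence $e_s(y)\le7(\mathrm Ef(y+sZ)-f(y))$. By homogeneity of $f$,
$$
\mathrm Ee_s(G)\le7(\sqrt{1+s^2}-1)\,\mathrm Ef(G)\le4s^2\,\mathrm Ef(G).\qquad\square
$$

**Proof of Lemma 5.** Let $\mathcal R=\{u:d(u)\le2\delta\}$. For $u,u'\in\mathcal R$ we have $d(u-u')\le4\delta$. By (1), either $|u-u'|\le8\delta$ or $|u-u'|>c_0$. Thus $\mathcal R$ splits into clusters of diameter at most $8\delta$, and points in different clusters are more than $c_0$ apart. Choose one representative in each cluster.

Put $\kappa=c_0/(32\delta)$. If $\omega u$ lies in the cluster with representative $p$, define
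$$
\Theta(u)=u+\kappa(u-p/\omega).
$$
Then $|\Theta(u)-u|\le c_0/(4\omega)$. Whether or not $\omega u$ and $\omega u'$ lie in the same cluster, it follows that
$$
\langle\Theta(u)-\Theta(u'),u-u'\rangle\ge|u-u'|^2/2.\tag{19}
$$

Outside an event of probability $1/(2n)$, we have $|v(G)|\le F_0(G)\le C\sqrt L$. For each $k$, a volume bound shows that at most $n^{6M}$ clusters meet the ball of radius $C\omega\sqrt L$ in the range of $B_k^\top$. Each such pair of a channel and a cluster determines a subspace
$$
E_{k,p}=\operatorname{range}(B_k^\top)+\mathbb Rp.
$$
There are at most $e^L$ of these subspaces, each of dimension at most $L$. Outside a further event of probability $1/(2n)$, all of them satisfy $|\Pi_{E_{k,p}}G|\le C\sqrt L$.

Let $A$ be the set of points $z$ that satisfy these bounds and have $\omega v(z)\in\mathcal R$. It suffices to prove $\Phi(A)\le C(L\delta)^m$. On $A$, define
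$$
\mathcal T(z)=z+L^{-1}\Theta(v(z)).
$$

This map is injective. Indeed, suppose that $\mathcal T(z)=\mathcal T(z')$, and take the inner product of the difference with $v(z)-v(z')$. Subgradients of a convex function satisfy $\langle z-z',v(z)-v(z')\rangle\ge0$. So (19) forces $v(z)=v(z')$, and then $z=z'$.

Partition $A$ according to the maximizing channel $k$ and the cluster. On each piece, $\mathcal T$ is affine, with determinant
$$
\det\big(I+L^{-1}(1+\kappa)B_k^\top B_k\big)\ge(\kappa\sigma^2/L)^m.
$$
The displacement $\mathcal T(z)-z$ lies in $E_{k,p}$ and has length at most $CL^{-1/2}$. Hence $|\mathcal T(z)|^2\le|z|^2+C$. Changing variables on each piece gives
$$
1\ge\Phi(\mathcal T(A))\ge c\,(\kappa\sigma^2/L)^m\,\Phi(A),
$$
which is the required bound. $\square$
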